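# Lower Bounds on Parallel Black-Box Methods for the Lagrangian Dual in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition lets many workers solve the scenario subproblems of a stochastic mixed-integer program at once. We bound from below the number of rounds of such solves needed to improve on the initial Lagrangian bound. We allow any randomized method that sees only the optimal value and a first-stage minimizer of each subproblem. Suppose there are $n$ first-stage variables and $N$ scenarios, with $N$ at least a constant multiple of $\log n$. With any polynomial number of freely assigned workers, the worst case requires $\min\{\sqrt{nN},\,n^{3/4}N^{1/6},\,n^{11/12}\}$ rounds, up to a logarithmic factor. Known results on parallel convex optimization give about $\sqrt n$. If each scenario is solved at most once per round, then $\Omega(n(\min\{n,N\}/\log n)^{1/3})$ rounds are required. The hard instances have continuous first-stage variables and are polynomially scaled. We do not prove matching upper bounds.

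**Keywords:** stochastic mixed-integer programming • dual decomposition • parallel optimization • oracle complexity

## 1. Introduction

We ask how much parallel computing can shorten the solution of the Lagrangian dual of a stochastic mixed-integer program (SMIP). Consider the two-stage problem

$$\min_{x,y_1,\dots,y_N}\Big\{c^\top x+\frac1N\sum_{s=1}^N q_s^\top y_s:\ (x,y_s)\in K_s,\ s=1,\dots,N\Big\},\tag{1}$$

where $x\in\mathbb R^n$ and each $K_s$ is a mixed-integer linear set. Dual decomposition (Carøe and Schultz 1999) gives every scenario its own copy of $x$ and prices the disagreement between copies. Write

$$\mathcal L_s(\lambda_s):=\min\{c^\top x+q_s^\top y+\lambda_s^\top x:(x,y)\in K_s\},\qquad \mathcal L(\lambda):=\sum_{s=1}^N\mathcal L_s(\lambda_s).\tag{2}$$

The dual problem is to maximize $\mathcal L$ over $C:=\{\lambda:\sum_s\lambda_s=0\}$. Each $\lambda\in C$ gives the lower bound $\mathcal L(\lambda)/N$ on (1).

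Lim et al. (2021) parallelize the subgradient method for this problem by partitioning the scenarios and by stepping asynchronously. These changes reduce the time that workers spend waiting, but they do not improve the bound on the number of iterations. One could hope to gain more by using a stronger master algorithm, or by letting spare workers evaluate the same scenario at many multipliers.

We prove that both gains are limited, even when every solve takes the same time. Our results cover all randomized methods that access the instance only through values and first-stage minimizers of (2). They assume that $n$ and $N$ exceed a logarithmic threshold, stated in the theorems.

- With $W$ freely assigned workers, the number of rounds needed in the worst case is at least of order $\min\{\sqrt{nN},\,n^{3/4}N^{1/6},\,n^{11/12}\}/\log(2nW)$ (Theorem 1). For $N\ge n$ and polynomial $W$, this is $\Omega(n^{11/12}/\log n)$.
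- With at most one solve per scenario per round, it is at least of order $n(\min\{n,N\}/\log n)^{1/3}$ (Theorem 2). This model includes the iterations of the algorithms of Lim et al. (2021).

Until that many rounds have passed, the method closes no part of the initial gap, with probability at least $0.99$.

The construction multiplies two sources of delay. The scenarios form a chain that must be explored in order, and each link of the chain contains a separation problem that itself takes many rounds. All the separation problems share the same variables. The main difficulty is to keep the small errors from the many links from erasing the dual bound. We control them by switching on only a sparse, hidden subset of the scenarios.

We discuss earlier work next. Section 2 gives the model and two ways of hiding a vector from a solver. Sections 3 and 4 present the two lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

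### 1.1. Related Work

Nemirovski (1994) initiated the study of parallel oracle complexity; see also Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019). The closest result to Theorem 1 is due to Bubeck et al. (2019). They show that minimizing a Lipschitz convex function of $n$ variables can take $\sqrt n$ rounds of polynomially many queries, up to logarithms. Placing such a function in one scenario gives the best previous bound that we know for (2) with polynomially many workers and inverse-polynomial accuracy.

Their theorem cannot be applied in the dimension $n(N-1)$ of $C$, because their function does not separate over scenarios. Theorem 1 nevertheless attains the square root of this larger dimension when $N\le n^{3/4}$. Our sets $Z(v)$ in Section 2.2 adapt their wall function, which omits the directions correlated with hidden vectors.

For one solve per scenario per round, the classical benchmark is $n\log(1/\epsilon)$ at relative accuracy $\epsilon$ (Nemirovski and Yudin 1983). Dong et al. (2022) minimize a sum of Lipschitz convex functions with $O(m\log(m/\epsilon))$ subgradient calls, where $m$ adds up the numbers of variables in the terms. After the substitution $\lambda_s=\mu_s-\mu_{s-1}$, this amounts to about $n$ solves per scenario on average. Theorem 2 shows that about $n$ rounds are not enough when each scenario has one worker.

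Distributing the links of a chain among component functions is a known technique (Arjevani and Shamir 2015, Woodworth et al. 2018), and Carmon et al. (2021) assign the links at random. Scaman et al. (2018) combine a local hard problem with a communication chain, and the two costs add. In our construction they multiply. Grigoriadis and Khachiyan (1996) and Klein and Young (2015) give iteration lower bounds for price-directive decomposition of resource-sharing and packing problems. There the blocks share one price vector, whereas in (2) each scenario has its own.

## 2. Black-Box Methods for the Lagrangian Dual

### 2.1. Rounds and Instances

A *job* is a pair $(s,\lambda_s)$, with $\lambda_s\in\mathbb R^n$ arbitrary. Its *answer* consists of $\mathcal L_s(\lambda_s)$ and the $x$-part of one minimizer in (2). The rule that chooses among minimizers is deterministic and is part of the instance.

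In each *round*, a method with $W$ workers issues at most $W$ jobs. It chooses them as measurable functions of earlier answers and its own random bits. After the last round it outputs a point of $C$. Computation at the master is free.

This model covers asynchronous execution with unit solve times. The jobs started during $[t-1,t)$ cannot depend on one another's answers, so they form a round.

We call an instance *well scaled* if, for an absolute constant $c_1$,

1. $\mathcal L(0)=0$ and $\max_C\mathcal L\le1$;
2. $\|x\|\le c_1n$ whenever $(x,y)\in K_s$ for some $s$;
3. some $\lambda^\circ\in C$ has $\|\lambda^\circ\|\le c_1n$ and $\mathcal L(\lambda^\circ)\ge1/2$.

Unmarked norms are Euclidean. The proof of Theorem 1 in Lim et al. (2021) allows any comparison point in $C$. On a well-scaled instance, the subgradient method therefore reaches the value $1/4$ in $O(Nn^4)$ iterations. In particular, our bounds do not come from demanding exponentially high accuracy.

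We take $c=0$ and specify each scenario by an ordered list of *pieces*. A piece is a polytope in $\mathbb R^n$ together with a constant second-stage cost. Such a list has a mixed-integer linear formulation with one binary second-stage variable per piece (Balas 1998). The solver finds the first optimal piece and returns the lexicographically smallest minimizer in it. On a product of polytopes, this choice is made factor by factor.

### 2.2. Hiding a Vector from the Solver

For a polytope $P$, let $\operatorname{val}(P,\mu):=\min_{p\in P}\mu^\top p$. Fix an integer $\tau\ge1$, which will be logarithmic in the number of jobs.

In each dimension $d$, fix a rational polytope $Z$ that contains the centered ball of radius $\sqrt{2\tau}$ and lies in the centered ball of radius $2\sqrt{2\tau}$. For $v\in\{-1,1\}^d$, define

$$Z(v):=\{p\in Z:|v^\top p|\le4\tau\}.$$

We say that $\mu$ *misses* $v$ if $|\mu^\top v|\le-\operatorname{val}(Z,\mu)$ and the lexicographically smallest minimizer of $\mu$ over $Z$ lies in $Z(v)$. In that case $Z(v)$ and $Z$ give the same value and the same selected point, and the point $v$ does no better.

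**Lemma 1.** *If $v$ is uniform on $\{-1,1\}^d$, then any fixed $\mu$ misses $v$ with probability at least $1-4e^{-\tau}$.*

**Proof.** For fixed $p$, Hoeffding's inequality gives $|v^\top p|\le\sqrt{2\tau}\|p\|$ except with probability $2e^{-\tau}$. Apply this to $\mu$, using $-\operatorname{val}(Z,\mu)\ge\sqrt{2\tau}\|\mu\|$. Apply it again to the selected minimizer over $Z$, whose norm is at most $2\sqrt{2\tau}$. □

The second device hides a sparse vector. Divide a set of coordinates into *cells* of size $h$. Let $b$ be a binary vector with exactly one 1 in each cell, placed uniformly and independently. Define

$$H:=\{a'+a'':\|a'\|_\infty\le2/h,\ \|a''\|_1\le\tau\},$$

and say that $\mu$ *misses* $b$ if $\mu^\top b\ge\operatorname{val}(H,\mu)$.

**Lemma 2.** *Any fixed $\mu$ misses $b$ with probability at least $1-e^{-\tau}$.*

**Proof.** The case $\mu=0$ is trivial, so scale to $\|\mu\|_\infty=1$. The variable $\xi:=\sum_s|\mu_s|b_s$ is a sum of independent terms in $[0,1]$, one for each cell, and $\mathbb E\xi=\|\mu\|_1/h$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. By Markov's inequality, except with probability $e^{-\tau}$,

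$$-\mu^\top b\le\xi\le2\|\mu\|_1/h+\tau=-\operatorname{val}(H,\mu).\qquad\square$$

## 3. A Lower Bound for Freely Assigned Workers

We first build the separation problem used inside a scenario. We then join the scenarios into a chain and show that the chain must be explored slowly.

### 3.1. Locks

Let $g$ be a positive integer. A *lock of strength $g$* consists of polytopes $D,E_1,\dots,E_J\subset\mathbb R^{n_w}$, with $n_w\le n/2$, and a vector $u$ such that

$$u^\top w\ge-1/g\ \text{ on }D,\qquad u^\top w\ge1\ \text{ on each }E_j.\tag{3}$$

We also require $u$ and all points of these polytopes to have norm at most $2\sqrt n$. Informally, a method opens the lock by finding a vector that strictly separates all the $E_j$ from the origin. The set $D$ conceals the $E_j$ until the method reaches this link of the chain.

In this section we use the following random lock. Let $T\ge1$ be an integer with $16\tau gT^2\le n/2$, and put $d':=16\tau gT$. Split $w$ into $T$ blocks of length $d'$, and draw independent uniform $z_1,\dots,z_T\in\{-1,1\}^{d'}$. With $J=T$, set

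$$D:=\prod_{i=1}^T2Z(z_i),\qquad E_j:=\{0\}^{j-1}\times\big(z_j+Z(z_j)\big)\times\prod_{i>j}2Z(z_i),\qquad u:=\frac2{d'}(z_1,\dots,z_T).\tag{4}$$

**Lemma 3.** *The data (4) form a lock of strength $g$. Suppose that $\mu=(\mu_1,\dots,\mu_T)$ and that $\mu_j$ misses $z_j$ for all $j\ge\ell$. Then*

$$\operatorname{val}(E_\ell,\mu)\le\operatorname{val}(E_{\ell+1},\mu)\le\dots\le\operatorname{val}(E_T,\mu)\le0.$$

*If $\ell=1$, then also $\operatorname{val}(D,\mu)\le\operatorname{val}(E_1,\mu)$.*

Appendix A proves this and the other results of the section.

### 3.2. The Instance

Choose positive integers $r$ and $g$, and set

$$k:=rg,\qquad d:=216k\tau,\qquad h:=24r,\qquad m:=\lceil18r\tau/g\rceil.\tag{5}$$

There are $k$ *layers*, divided into $r$ *groups* of $g$ consecutive layers. Each layer has $m$ cells of $h$ *link scenarios*. We draw the following data independently:

- uniform *keys* $v_1,\dots,v_{k+1}\in\{-1,1\}^d$;
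- one uniformly chosen *active* scenario in each cell, recorded by $b_s=1$, with $b_s=0$ for the others;
- a lock $(D^s,E^s_1,\dots,E^s_J,u^s)$ of strength $g$ for each link scenario $s$.

The first-stage vector has a coordinate $a_s$ for every link scenario, blocks $p_1,\dots,p_{k+1}\in\mathbb R^d$, and one shared block $w\in\mathbb R^{n_w}$. Any coordinate not mentioned in the description of a scenario ranges over $[-1,1]$ in all its pieces. Costs are zero unless stated otherwise.

**Link scenarios.** Scenario $s$ in layer $i$ has the following product pieces, in this order.

| Piece | $a_s$ | $p_i$ | $w$ | $p_{i+1}$ |
|---|---|---|---|---|
| 1 | $\{0\}$ | $Z(v_i)$ | $\{0\}$ | $Z(v_{i+1})$ |
| 2 | $\{1\}$ | $Z(v_i)$ | $D^s$ | $Z(v_{i+1})$ |
| $(3,j)$, $j=1,\dots,J$ | $\{b_s\}$ | $\{v_i\}$ | $b_sE^s_j$ | $Z(v_{i+1})$ |
| 4 | $\{b_s\}$ | $\{v_i\}$ | $\{0\}$ | $\{v_{i+1}\}$ |

**Gate scenarios.** Each group $G$ has one gate. Let $f$ be the first layer of $G$, and let $a_G$ and $b_G$ collect the entries of its link scenarios. In the variables $(a_G,p_f)$, the first piece is $H\times Z(v_f)$ and the second is $\{b_G\}\times\{v_f\}$.

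**Source and sink.** The source scenario has the single piece $p_1=v_1$, $w=0$. The sink has the piece $p_{k+1}\in Z(v_{k+1})$, followed by the piece $p_{k+1}=v_{k+1}$ with cost 1.

We reach exactly $n$ variables and $N$ scenarios by adding unused coordinates and scenarios with the single piece $[-1,1]^n$. To check that there is room, define

$$\nu:=\min\{n,N\},\qquad\alpha:=\frac n{4000\tau},\qquad\beta:=\frac\nu{4000\tau}.$$

**Proposition 1.** *Suppose that*

$$r^3\le\beta,\qquad r^2g\le\beta,\qquad r^2g^2\le\alpha.\tag{6}$$

*Before padding, the construction uses at most $n$ variables and at most $\nu$ scenarios. For every choice of keys, active scenarios, and locks of strength $g$, the instance is well scaled.*

### 3.3. Progress per Round

A method learns $v_{i+1}$ from piece 4 of a scenario in layer $i$. Until it knows $v_i$, it sees only pieces 1 and 2. Once it knows $v_i$, the pieces $(3,j)$ keep piece 4 out of sight for another $T$ rounds. The next result makes this precise.

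**Proposition 2.** *Let $\tau=\lceil\ln(10^4n^3W)\rceil$, assume (6), and use the locks (4). Any method with $W$ workers and at most $kT$ rounds outputs $\lambda$ with $\mathcal L(\lambda)\le0$ with probability at least $0.999$. The probability is over both the instance and the method.*

Optimizing the parameters gives our main result.

**Theorem 1.** *There are absolute constants $c_0,c_2>0$ with the following property. Let $\min\{n,N\}\ge c_2\ln(2nW)$, and consider any randomized method with $W$ workers that uses at most*

$$\frac{c_0}{\ln(2nW)}\min\big\{\sqrt{nN},\ n^{3/4}N^{1/6},\ n^{11/12}\big\}$$

*rounds. Then there is a well-scaled instance with $n$ first-stage variables and $N$ scenarios on which its output satisfies $\mathcal L(\lambda)\le\mathcal L(0)$ with probability at least $0.99$.*

### 3.4. Group Size and the Exponent

Take $N\ge n$ and ignore logarithms. The keys use $k^2$ variables, the activity coordinates use $r^2g+r^3$, and the shared lock block uses $gT^2$. A large group needs strong locks, and strong locks are short. Small groups allow longer locks but need more gates.

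The best balance is $r=n^{1/3}$, $g=n^{1/6}$, and $T=n^{5/12}$, which gives $kT=n^{11/12}$. A single group would give $n^{3/4}$, and one layer per group would give $n^{5/6}$.

## 4. A Lower Bound for One Solve per Scenario

Algorithms 1–4 of Lim et al. (2021) issue at most one job per scenario for each iteration index. If solve times carry no information about the instance, any $L$ of their iterations can be simulated in $L$ rounds with one job per scenario. This restriction permits a longer lock.

Put $n_w:=\lfloor n/2\rfloor$ and draw $\theta$ uniformly from $\{-1,1\}^{n_w}$. With $e_j$ the unit vectors, define

$$D:=\{w:\|w\|_1\le1\},\qquad E_j:=\{\theta_je_j\}\quad(j=1,\dots,n_w),\qquad u:=\theta.\tag{7}$$

This is a lock of strength 1. It is the classical sign-guessing problem (Nemirovski and Yudin 1983, Braun et al. 2017), in which a query uncovers only a constant number of signs on average. Inserting it into the chain gives the following result, proved in Appendix B.

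**Theorem 2.** *There are absolute constants $c_3,c_4>0$ with the following property. Let $\min\{n,N\}\ge c_4\ln(2n)$, and consider any randomized method that issues at most $B$ jobs per scenario in each round and uses at most*

$$\frac{c_3n}{B}\left(\frac{\min\{n,N\}}{\ln(2n)}\right)^{1/3}$$

*rounds. Then there is a well-scaled instance with $n$ first-stage variables and $N$ scenarios on which its output satisfies $\mathcal L(\lambda)\le\mathcal L(0)$ with probability at least $0.99$.*

For $B=1$ and $N\ge n$, the bound is $\Omega(n^{4/3}/\log^{1/3}n)$. It holds for every step-size rule and every partitioning rule, and also for bundle and cutting-plane masters.

## 5. Conclusions

The scenario subproblems of an SMIP can be solved independently, but the useful multipliers may have to be discovered in a long sequence. For $N\ge n$, a black-box method can need nearly $n^{11/12}$ rounds with any polynomial number of workers, and nearly $n^{4/3}$ rounds with one worker per scenario.

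We have not shown that either exponent is optimal. Our instances have continuous first-stage variables and lack relatively complete recourse. The bounds also do not cover methods that read the scenario data or change the subproblem, as Benders decomposition and progressive hedging do. To beat these bounds in the worst case over well-scaled instances, a method must use access of that stronger kind.

## Appendix A. Proofs from Section 3

**Proof of Lemma 3.** Every point of $2Z(z_i)$ has inner product at least $-8\tau$ with $z_i$. Hence $u^\top w\ge-16\tau T/d'=-1/g$ on $D$. A point of $E_j$ is a point of $D$ plus $z_j$ in block $j$, so there $u^\top w\ge2-1/g\ge1$.

Points of $D$ have norm at most $4\sqrt{2\tau T}\le\sqrt n$. Also $\|z_j\|\le\sqrt n$ and $\|u\|=2\sqrt{T/d'}\le1$. Thus (4) is a lock of strength $g$.

Put $S_j:=2\sum_{i\ge j}\operatorname{val}(Z,\mu_i)$, so that $S_{T+1}=0$. For $j\ge\ell$, the hypothesis gives

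$$\operatorname{val}(E_j,\mu)=\mu_j^\top z_j+\operatorname{val}(Z,\mu_j)+S_{j+1}\in[S_j,S_{j+1}].$$

This proves the chain of inequalities. If $\ell=1$, then $\operatorname{val}(D,\mu)=S_1$, which proves the last claim. □

**Proof of Proposition 1.** *Size.* By (5) and (6), the number of link scenarios is

$$N_0=kmh\le24r^2(g+18r\tau)\le456\beta\tau<\nu/8.$$

The total number of scenarios is $N_0+r+2\le2N_0\le\nu$. The key blocks have $(k+1)d\le432k^2\tau<n/8$ coordinates. Together with $N_0$ activity coordinates and $n_w\le n/2$, this is fewer than $n$.

*Properties 1 and 2.* Costs are nonnegative and every scenario has a piece of cost zero, so $\mathcal L(0)=0$. Define $x^*$ by

$$a=b,\qquad p_i=v_i\ \ (i=1,\dots,k+1),\qquad w=0,\tag{A.1}$$

with unused coordinates zero. This point lies in the last piece of every scenario, and only the sink charges for it. Thus $\mathcal L(\lambda)\le1+\sum_s\lambda_s^\top x^*=1$ on $C$.

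Each piece is a product of at most four constrained factors and a cube. Since $\tau\le n$, all points of these sets have norm $O(n)$.

*Property 3.* Let $\eta:=4\tau/d$ and $\pi_i(x):=v_i^\top p_i/d$. Then $\pi_i=1$ when $p_i=v_i$, and $|\pi_i|\le\eta$ when $p_i\in Z(v_i)$. For an active scenario $s$ in layer $i$, consider the linear function

$$\sigma_s(x):=\pi_{i+1}(x)-\Big(1+\frac1g\Big)\pi_i(x)+\frac{a_s}g+(u^s)^\top w.$$

On pieces 1 and 2, the last two terms have nonnegative sum by (3), so $\sigma_s\ge-3\eta$. On the pieces $(3,j)$, (3) gives $\sigma_s\ge-\eta$. On piece 4, $\sigma_s=0$.

Fix a group $G$ with layers $f,\dots,f+g-1$, and put

$$\omega_i:=(1+1/g)^{f+g-1-i}\le3,\qquad A:=\frac1g\sum_{i=f}^{f+g-1}\omega_i=(1+1/g)^g-1\le2.$$

We identify multipliers with linear functions of $x$. Give each active $s$ in layer $i$ the multiplier $(\omega_i/m)\sigma_s$, and give inactive scenarios zero. The link scenarios of $G$ then contribute at least $-3\eta gA\ge-6g\eta$ to $\mathcal L$.

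Give the gate of $G$ the multiplier

$$A\,\pi_f(x)-\sum_{i=f}^{f+g-1}\ \sum_{s\text{ in layer }i}\frac{\omega_i}{gm}\,b_sa_s.$$

This vanishes on the gate's second piece. Its coefficient vector on $a_G$ has $\ell_1$-norm $A$ and $\ell_\infty$-norm at most $3/(gm)$. On the first piece it is therefore at least $-2\eta-4/h-3\tau/(gm)$.

Now add the multipliers of the group. The terms in $a_G$ cancel. Since $(1+1/g)\omega_i=\omega_{i-1}$ for $i>f$, the key terms of the link scenarios telescope to $\pi_{f+g}-(1+A)\pi_f$. Including the gate, the sum is $\pi_{f+g}-\pi_f$ plus a linear function of $w$. Over all groups, the sum is $\pi_{k+1}-\pi_1+\bar u^\top w$ for some $\bar u$.

Give the sink the multiplier $-\pi_{k+1}$, which contributes at least $-\eta$. Give the source $\pi_1-\bar u^\top w$, which contributes exactly 1. Padding scenarios receive zero. The resulting $\lambda^\circ$ lies in $C$, and

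$$\mathcal L(\lambda^\circ)\ge1-\eta-r\Big(8g\eta+\frac4h+\frac{3\tau}{gm}\Big)\ge1-9k\eta-\frac{4r}h-\frac{3r\tau}{gm}\ge\frac12,$$

because (5) makes each of the three subtracted terms at most $1/6$.

Finally, each of the $km$ active multipliers has norm $O(\sqrt n/m)$. Those of the gates and the sink have norm $O(1)$, and that of the source is minus the sum of the others. Hence $\|\lambda^\circ\|\le\sum_s\|\lambda^\circ_s\|=O(k\sqrt n)=O(n)$. □

**Proof of Proposition 2.** Condition on the method's random bits, and assume without loss of generality that it runs for exactly $L:=kT$ rounds. We compare the actual run with a reference run whose dependence on the random data is explicit.

*Step 1: the reference run.* Call the independent vectors $v_i$, $b_G$, and $z^s_j$ *secrets*, and give them deadlines as follows:

- $v_i$ has deadline $(i-1)T+1$;
- $b_G$ has the deadline of $v_f$, where $f$ is the first layer of $G$;
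- $z^s_j$ has deadline $(i-1)T+j$, where $i$ is the layer of $s$.

A secret is *late* in round $t$ if its deadline exceeds $t$. Write $t=(i-1)T+\ell$ with $1\le\ell\le T$, and call $i$ the *current* layer. The late keys are exactly $v_{i+1},\dots,v_{k+1}$.

The reference run answers the jobs of round $t$ by applying the solver's rule to scenarios modified in three ways:

1. Delete every piece that has a factor $\{v_j\}$ with $v_j$ late.
2. In the current layer, delete the pieces $(3,j)$ with $j>\ell$.
3. In the remaining pieces, replace $Z(v)$ by $Z$ for every late key or lock vector $v$.

The modified scenarios contain no late secret. Indeed, a link scenario beyond the current layer keeps only pieces 1 and 2, which no longer involve any random data. The same is true of the first piece of the sink, and of the first piece of any gate whose key is late. A link scenario in the current layer involves only $v_i$, $b_s$, and $z^s_1,\dots,z^s_\ell$. All other scenarios involve only secrets that are not late.

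*Step 2: jobs miss the secrets.* By Step 1, the reference jobs in round $t$ are functions of secrets with deadline less than $t$. They are thus independent of each secret with deadline at least $t$. Likewise, the reference output is independent of $v_{k+1}$, whose deadline is $L+1$.

Let $\mathcal E$ be the event that, in the reference run, both of the following hold:

- Every job in each round $t$ misses, in the corresponding block, each key and lock vector of its scenario with deadline at least $t$. A job for the gate of $G$ also misses $b_G$ if that deadline is at least $t$.
- The $p_{k+1}$-block of the output's sink multiplier misses $v_{k+1}$.

There are at most $WL+1\le2Wn^2$ vectors to consider and at most $n$ secrets for each. Lemmas 1 and 2 give

$$\mathbb P(\mathcal E^c)\le8Wn^3e^{-\tau}<0.001.$$

*Step 3: the two runs agree on $\mathcal E$.* Fix a reference job in round $t$. Modification 3 changes neither the value nor the selected point of any remaining piece, because the job misses the vectors involved. It therefore suffices to show that, in the actual scenario, each deleted piece has value at least that of an earlier piece. The first optimal piece is then never a deleted one. There are three cases.

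*(a) The sink, or a gate whose key is late.* The job misses the key and, for a gate, also $b_G$. The first piece is then at least as good as the second in every factor, and its cost is no greater.

*(b) A link scenario beyond the current layer.* The job misses both keys and all the lock vectors. If $b_s=0$, piece 1 is at least as good as each piece $(3,j)$ and piece 4, factor by factor. If $b_s=1$, the same holds for piece 2. For the $w$-factor this uses Lemma 3 with $\ell=1$, which shows that the value of $D^s$ is at most zero and at most that of every $E^s_j$.

*(c) A link scenario in the current layer.* The job misses $v_{i+1}$ and $z^s_\ell,\dots,z^s_T$. By Lemma 3, the value of $b_sE^s_\ell$ is at most zero and at most that of $b_sE^s_j$ for $j>\ell$. So piece $(3,\ell)$ is at least as good as every later piece $(3,j)$ and as piece 4.

By induction on $t$, the actual and reference runs have the same jobs, answers, and output on $\mathcal E$.

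*Step 4: the output makes no progress.* Let $\lambda\in C$ be the output. For every scenario except the sink, the point $x^*$ of (A.1) lies in a piece of cost zero, so $\mathcal L_s(\lambda_s)\le\lambda_s^\top x^*$. On $\mathcal E$, the sink multiplier misses $v_{k+1}$, so the sink's first piece gives the same inequality. Summing over $s$ yields $\mathcal L(\lambda)\le0$. □

**Proof of Theorem 1.** Take $\tau$ as in Proposition 2, so that $\tau=O(\ln(2nW))$. For $c_2$ large enough, $\alpha\ge\beta\ge1$. Choose

$$r:=\lfloor\beta^{1/3}\rfloor,\qquad g:=\Big\lfloor\min\Big\{\frac\beta{r^2},\frac{\sqrt\alpha}r\Big\}\Big\rfloor,\qquad T:=\Big\lfloor\sqrt{\frac n{32\tau g}}\Big\rfloor.$$

Each quantity being rounded is at least 1. For the last one, note that $n/(32\tau g)=125\alpha/g$ and $g\le\alpha$. Each rounding therefore loses at most a factor of 2. Both (6) and the condition $16\tau gT^2\le n/2$ hold. Moreover,

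$$r^2g\ge\tfrac14\min\{\beta,\ \beta^{1/3}\sqrt\alpha\}.$$

It follows that, for an absolute constant $c'>0$,

$$kT\ge\frac12\sqrt{\frac{r^2g\,n}{32\tau}}\ge\frac{c'}\tau\min\{\sqrt{n\nu},\ n^{3/4}\nu^{1/6}\}=\frac{c'}\tau\min\{\sqrt{nN},\ n^{3/4}N^{1/6},\ n^{11/12}\}.$$

For $c_0$ small enough, the method thus uses at most $kT$ rounds. By Proposition 2 and averaging, it outputs a point with $\mathcal L(\lambda)\le0$ with probability at least $0.99$ on some fixed instance. That instance is well scaled by Proposition 1. □

## Appendix B. Proofs from Section 4

**Proof of Theorem 2.** A round with $B$ jobs per scenario can be simulated by $B$ rounds with one job per scenario, so assume $B=1$. Set

$$\tau:=\lceil\ln(10^4n^4)\rceil,\qquad g:=1,\qquad k=r:=\lfloor\beta^{1/3}\rfloor,\qquad T:=\lfloor n_w/4\rfloor,$$

and give each link scenario an independent copy of the lock (7). For $c_4$ large enough, $\beta\ge1$ and $n$ exceeds any prescribed constant. Then (6) holds, and Proposition 1 shows that the instance is well scaled. Since $kT=\Omega(n(\nu/\ln(2n))^{1/3})$, it suffices to treat a method with $L=kT$ rounds.

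Condition on the method's random bits. Define the reference run as in the proof of Proposition 2, with the same deadlines for $v_i$ and $b_G$. Use only modification 1 and the part of modification 3 that concerns keys. The set $D$ now involves no randomness.

At most $n$ scenarios contain secrets, and $L\le n^2$. Step 2 therefore applies with $W=n$. The event $\mathcal E$, restricted to keys and activity vectors, has probability at least $0.999$.

Let $\mathcal F$ be the following event in the reference run: for every job sent to an active scenario $s$ while its layer is current, the $w$-block $\mu$ of the job satisfies

$$\min_j\theta^s_j\mu_j\le0.\tag{B.1}$$

To bound its probability, condition on all the random data except $\theta^s$, for one active $s$. No reference answer depends on $\theta^s$ before its layer becomes current. While the layer is current, $s$ receives at most $T$ jobs.

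For each such job, scan the coordinates in decreasing order of $|\mu_j|$, breaking ties by increasing index. Inspect $\theta^s_j$ at each coordinate, and stop at the first $j$ with $\theta^s_j\mu_j\le0$. This $j$ identifies the first optimal set among the $E^s_j$. If the scan does not stop, it has inspected every sign. In both cases the inspected signs determine the reference answer, so the uninspected signs remain independent and uniform.

Call a first inspection of a coordinate a *success* if $\theta^s_j=-\operatorname{sgn}\mu_j$, with $\operatorname{sgn}0:=1$. Successive first inspections are independent fair trials, and we extend them to $n_w$ trials with independent coins if necessary. Every success ends a scan. If (B.1) fails, then all $n_w$ coordinates have been inspected, with at most $T\le n_w/4$ successes. By Hoeffding's inequality this has probability at most $e^{-n_w/8}$. A union bound over the active scenarios gives

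$$\mathbb P(\mathcal F^c)\le ne^{-n_w/8}\le0.001.$$

On $\mathcal E\cap\mathcal F$, we repeat Step 3. Case (a) is unchanged. Case (b) holds because $D$ contains the origin and every $E^s_j$. In case (c), only piece 4 is deleted. Some $b_sE^s_j$ has value at most zero, trivially if $b_s=0$ and by (B.1) if $b_s=1$. Since the job misses $v_{i+1}$, the corresponding piece $(3,j)$ is at least as good as piece 4.

The two runs therefore agree, and Step 4 gives $\mathcal L(\lambda)\le0$ with probability at least $0.998$. Averaging over the instances completes the proof. □
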